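\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\rdss}{\mathrm{RDSS}}
\newcommand{\add}{\mathrm{ADD}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Linear Codes Can Lose Almost Half of the Storage Capacity of an Undirected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a recoverable distributed storage system on an undirected graph, replication along a maximum matching achieves at least half of the capacity. We show that, in the worst case, linear codes cannot improve on this factor. For infinitely many $n$ we construct $n$-vertex graphs on which a nonlinear code stores $n-o(n)$ symbols over any alphabet, whereas every vector linear code, over any finite field and with any vector length, stores at most $n/2+o(n)$. For the dual problem of index coding, the same construction gives graphs of broadcast rate $2+o(1)$ on which every vector linear code has length at least $2^{(\log n)^c}$, for a constant $c>0$. Both results extend to additive codes over all finite abelian groups.
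\end{abstract}

\section{Introduction}

A locally repairable code allows the content of a failed server to be rebuilt from a few other servers \cite{gopalan}. Mazumdar \cite{duality} added the topology of the network to this requirement: the servers are the vertices of a graph, and each must be recoverable from its neighbors. Codes with this property are called {\em recoverable distributed storage system} (RDSS) codes. Their linear version was studied independently in \cite{shanmugam}, and they correspond to the guessing games of \cite{riis}.

A basic question is how much storage is lost by insisting on linear codes. On any directed graph with $n$ vertices, vector linear codes come within a factor $O(\log n\log\log n)$ of the optimum \cite[Prop.~9]{duality}. On undirected graphs the factor is at most two, and no coding is needed for this: it suffices to replicate one symbol on each edge of a maximum matching \cite{capacity,mmv}. Linear codes are often much better than replication. Even on triangle-free graphs their rate can exceed $1/2$ \cite{bargzemor} and approach $1$ \cite{golovnev,bsy,huang}. One may therefore hope that they always come within a factor smaller than two.

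Here we show that they do not. There are undirected graphs on which nonlinear codes have rate $1-o(1)$, while no vector linear code has rate above $1/2+o(1)$. The field and the vector length may be chosen after the graph, and no limit is placed on computation. Thus the worst-case cost of linearity on undirected graphs is exactly two. From now on, graphs are simple and undirected, $\bar G$ is the complement of $G$, and $N(v)$ is the neighborhood of $v$. Logarithms are binary unless a base is shown.

\subsection{Linear and nonlinear index coding}

RDSS codes are dual to the index codes of \cite{baryossef}.

\begin{definition}
Let $\Sigma$ be an alphabet of size $q\ge2$. An {\em index code} for $G(V,E)$ is a map $f$ from $\Sigma^V$ to a finite set $\cM$ such that, for every $v\in V$, the symbol $x_v$ is determined by $f(x)$ and $(x_u)_{u\in N(v)}$. Its {\em length} is $\log_q|\cM|$. The {\em broadcast rate} $\beta(G)$ is the infimum of the lengths over all alphabets. The code is {\em additive} if $\Sigma$ and $\cM$ are abelian groups and $f$ is a homomorphism.
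\end{definition}

A vector linear code has $\Sigma=\ff^p$, for a finite field $\ff$, and a linear $f$. It is in particular additive.

Linear codes are known to be insufficient for network coding \cite{dfz}, and for index coding they can lose a polynomial factor \cite{lubetzky,lexicographic}. In those index coding examples, however, the linear length is $o(n)$, so the ratio of the numbers of saved transmissions tends to one. It is this ratio that matters for storage. Cao \cite{cao} recently showed that vector linear codes can fall far below the cut bound in undirected multiple-unicast networks. That result does not supply nonlinear codes that do better.

In the polynomial separations the nonlinear length also grows with $n$. At the other extreme, linear codes are optimal whenever $\beta(G)\le2$ \cite{bkl}. We show that $2$ is an exact threshold: at broadcast rate $2+o(1)$, the length of the best additive code can tend to infinity.

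\subsection{Organization}

Section~\ref{sec:rdss} states the storage theorem. It reduces that theorem to the construction of index codes for a graph and for its complement in different characteristics, one of length $o(n)$ and the other of length $2+o(1)$. Section~\ref{sec:proof} gives the construction, and Section~\ref{sec:index} applies it to index coding.

Several ingredients come from earlier work. We start from the set systems of Frankl and Wilson \cite{fw}, read in two characteristics as in \cite{alon,lubetzky}. The circuit in Lemma~\ref{lem:base} is a variant of the three-update circuit with nested matrix labels that Li, Li and Liu \cite{lll} use against the undirected multiple-unicast conjecture. To our knowledge, that design originates in \cite{openai}. Amplifying a saving by substitution is in the spirit of \cite{bgs}. Symmetric polynomials that vanish on typical inputs were used to obtain low rank in \cite{alman,dvir,golovnev}. The new step is Section~\ref{sec:graph}, which turns a deep circuit into an undirected graph with one-step recovery and an index code of length near two for its complement.

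\section{Recoverable storage on undirected graphs}\label{sec:rdss}

\begin{definition}
An {\em RDSS code} for $G(V,E)$ over an alphabet $\Sigma$ of size $q\ge2$ is a nonempty set $\cC\subseteq\Sigma^V$ on which, for every $v$, the coordinate $x_v$ is a function of $(x_u)_{u\in N(v)}$. Its {\em dimension} is $\log_q|\cC|$, and the largest dimension is $\rdss_q(G)$. The code is {\em additive} if $\Sigma$ is an abelian group and $\cC$ is a subgroup. We write $\add(G)$ for the supremum of the dimensions of additive codes over all finite abelian groups.
\end{definition}

A subgroup is an RDSS code exactly when, for every $v$, each codeword that vanishes on $N(v)$ also vanishes at $v$. Every nonempty fiber of an index code is an RDSS code. Hence an index code of length $\ell$ on $n$ vertices yields an RDSS code of dimension at least $n-\ell$ \cite[Lemma~2]{duality}.

For example, the pentagon has a binary RDSS code with five codewords, while binary linear codes have at most four \cite{duality}. This advantage disappears with vector codes. Splitting each symbol in two, and replicating a half on each edge, gives dimension $5/2$. No alphabet allows more \cite{bkl,mmv}.

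In general, a maximum matching with $a$ edges gives a linear code of dimension $a$. Its $2a$ endpoints form a vertex cover, and so they determine every codeword of any RDSS code. Therefore
\begin{equation}\label{eq:two}
\rdss_q(G)\le 2\,\add(G).
\end{equation}
Our main result shows that the constant in \eqref{eq:two} is optimal for every $q$.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for infinitely many $n$, some graph $G$ on $n$ vertices satisfies
\begin{align*}
\rdss_q(G)&\ge\big(1-2^{-(\log n)^c}\big)n\quad\text{for all }q\ge2,\\
\add(G)&\le\big(\tfrac12+(\log n)^{-c}\big)n.
\end{align*}
\end{theorem}

\subsection{Implication of a pair of complementary index codes}

An {\em $(M,d)$-scheme} for $G$ over a commutative ring $B$ consists of matrices $X_v\in B^{M\times d}$ and $Y_v\in B^{d\times M}$, for $v\in V$, such that $Y_vX_v=I_d$, and $Y_vX_u=0$ for distinct nonadjacent $u,v$. Over a finite field this is a vector linear index code of length $M/d$. The broadcast is $\sum_uX_ux_u$, and receiver $v$ applies $Y_v$ and subtracts the terms it knows.

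\begin{theorem}\label{thm:pair}
Let $r$ be a prime, and let $A,B$ be the rings $\ff_r$ and $\zz[1/r]$, in either order. There is a constant $C$ such that, for every sufficiently large integer $s$, some graph $G$ on $n\le2^{s^C}$ vertices has the following properties.
\begin{enumerate}
\item $G$ has an $(M',1)$-scheme over $A$ with $M'\le2^{-s}n$.
\item $\bar G$ has an $(M,d)$-scheme over $B$ with $d/M\ge\frac12-\frac5s$.
\end{enumerate}
\end{theorem}

Note that the first property forces $n\ge2^s$. A scheme for $\bar G$ limits the additive codes for $G$. Over a field this is the known product inequality for minrank and its fractional version \cite{lubetzky,bukh}. We need it for groups.

\begin{lemma}\label{lem:product}
Suppose $G$ has $n$ vertices and $\bar G$ has an $(M,d)$-scheme over $\zz[1/r]$. Let $\Sigma$ be an abelian group of order prime to $r$. Then every additive RDSS code $\cC\subseteq\Sigma^V$ for $G$ satisfies
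$$|\Sigma^V/\cC|\ge|\Sigma|^{nd/M}.$$
\end{lemma}
\begin{IEEEproof}
On $\Sigma$, division by $r$ is multiplication by an integer. Thus $\cC$ is a $\zz[1/r]$-module. Given vectors $\xi_v\in\Sigma^d$, $v\in V$, form the $M\times n$ array $\Phi$ whose $v$th column is $X_v\xi_v$. Suppose all rows of $\Phi$ lie in $\cC$. Then the rows of $Y_v\Phi$ lie in $\cC$ and vanish on $N(v)$. They therefore vanish at $v$, which says that $\xi_v=0$. Hence reducing the rows of $\Phi$ modulo $\cC$ gives an injective homomorphism $\Sigma^{dn}\to(\Sigma^V/\cC)^M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For $r=2,3$, let $G_r(V_r,E_r)$ be given by Theorem~\ref{thm:pair} with $A=\ff_r$, $B=\zz[1/r]$ and the same $s$. Let $G$ have vertex set $V_2\times V_3$, of size $n$, with $(v,w)$ adjacent to $(v',w')$ when $vv'\in E_2$ and $ww'\in E_3$.

Assign to each vertex of $G$ the matrices of one of its two coordinates. This gives $\bar G$ schemes with $d/M\ge1/2-5/s$ over both $\zz[1/2]$ and $\zz[1/3]$. A finite abelian alphabet is the product of a $2$-group and a group of odd order, and an additive code splits accordingly. Applying Lemma~\ref{lem:product} to each part gives $\add(G)\le(1/2+5/s)n$.

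Next we construct an index code over $\{0,\dots,q-1\}$. Write the symbols in base $2$, and apply the $\ff_2$-scheme of $G_2$, digit by digit, to each column $(x_{v,w})_{v\in V_2}$. Also write them in base $3$, and apply the $\ff_3$-scheme of $G_3$ to each row $(x_{v,w})_{w\in V_3}$. Broadcast all the results. The length is at most
$$2^{-s}n\sum_{r=2,3}\lceil\log_rq\rceil\log_qr\le5\cdot2^{-s}n.$$
For every neighbor $v'$ of $v$ in $G_2$, receiver $(v,w)$ decodes $x_{v',w}$ from the broadcast for row $v'$. It then decodes $x_{v,w}$ from the broadcast for column $w$. Hence $\rdss_q(G)\ge(1-5\cdot2^{-s})n$.

Finally, $s\le\log n\le2s^C$, where $C$ is the larger of the two constants. Any positive $c<1/C$ works for large $s$.
\end{IEEEproof}

\section{The proof of Theorem~\ref{thm:pair}}\label{sec:proof}

Fix $r$, $A$ and $B$. Implied constants depend only on these. Both rings are principal ideal domains, and ranks are taken over their fraction fields. We first build a circuit whose coefficients lie in $A$ and whose cost is measured by ranks over $B$. We then turn it into a graph.

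Let $\lambda$ be an indeterminate and let $\Gamma_m=\GL_m(B[\lambda,\lambda^{-1}])$. For an idempotent $P\in B^{m\times m}$ and a nonzero integer $e$, define
$$\lambda^{eP}=I-P+\lambda^eP\in\Gamma_m.$$
We call this matrix a {\em shift}, of {\em weight} $|P|=\rank(P)/m$. Write $P\le Q$ if the idempotents satisfy $PQ=QP=P$. In that case $Q-P$ is an idempotent, $|Q-P|=|Q|-|P|$, and $\lambda^Q\lambda^{-P}=\lambda^{Q-P}$. The element of the group ring $A[\Gamma_m]$ corresponding to $g\in\Gamma_m$ is written $[g]$.

\begin{definition}
A {\em circuit} of order $m$, width $k$ and depth $D$ is a product
$$C_D\Delta_D\cdots C_1\Delta_1$$
of $k\times k$ matrices over $A[\Gamma_m]$, where $C_t\in\GL_k(A)$, and $\Delta_t$ is diagonal with entries $[g]$ for shifts $g$. The circuit {\em computes} the value of this product. Its {\em weight} is the sum of the weights of its $kD$ shifts, and its {\em cost} is its weight divided by $k$.
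\end{definition}

We think of a circuit as acting on $k$ registers, each holding an element of $A[\Gamma_m]$. Identity factors can be inserted at no cost. The obvious circuit for $[\lambda I_m]I_k$ has cost one. Because $A$ and $B$ have different characteristics, there are cheaper ones.

\begin{lemma}\label{lem:base}
For some $m_0$ and $k_0$, a circuit of cost $\rho<1$ computes $[\lambda I_{m_0}]I_{k_0}$. Its depth $D_0\ge2$ is prime to $r$, and its shifts $\lambda^{eP}$ have $|e|\le2$. If $B=\zz[1/r]$, each $r^3P$ is an integer matrix.
\end{lemma}

\begin{lemma}\label{lem:power}
For every $j\ge1$, a circuit of order $m=m_0^j$, width $k=k_0^j$, depth $D=D_0^j$ and cost $\rho^j$ computes $[\lambda I_m]I_k$. In each of its shifts $\lambda^{eP}$, we have $|e|\le2^j$, and $P$ is a Kronecker product of $j$ idempotents from the circuit of Lemma~\ref{lem:base}.
\end{lemma}

\subsection{Circuits of small cost}

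\begin{IEEEproof}[Proof of Lemma~\ref{lem:base}]
Let $u,v$ range over the $\nu=\binom h{2r-1}$ subsets of size $2r-1$ of an $h$-set. Consider the symmetric matrices with entries
$$\binom{|u\cap v|}{r-1}\in\ff_r,\qquad\frac{|u\cap v|-r+1}{r}\in\zz[1/r].$$
Both have unit diagonal. By Lucas' theorem, an off-diagonal entry of the first is nonzero only if $|u\cap v|=r-1$, and there the second vanishes. Using incidence vectors of $(r-1)$-subsets and of points, respectively, both are matrices of inner products in dimension $\mu=\binom h{r-1}+1$. Fix $h$ so large that $\nu>6\mu^2$.

Write the matrix over $A$ as $\alpha_{vu}=a'_v\cdot a_u$ and the matrix over $B$ as $b'_v\cdot b_u$. Call $(u,v)$ {\em linked} if $u\ne v$ and $\alpha_{vu}\ne0$. The matrices $\Pi_v=b_v(b'_v)^{\top}\in B^{\mu\times\mu}$ are idempotents of rank one, and $\Pi_u\Pi_v=\Pi_v\Pi_u=0$ for linked pairs.

{\em One update.} Suppose $P_v\le Q$ are idempotents with $P_uP_v=P_vP_u=0$ for linked pairs. Take data registers $x_v,y_v$ for each $v$. Take also auxiliary registers: one register $f_{uv}$ for each linked pair, and a vector $\psi$ of $\mu$ registers.

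At each moment a register has a {\em frame}, which is an idempotent $F$. Its {\em value} is its content multiplied on the left by $[\lambda^{-F}]$. Moving it to a frame $F'$ comparable with $F$, with its value unchanged, is a shift of weight $\big||F|-|F'|\big|$. An $A$-linear operation on registers with a common frame acts in the same way on contents and on values.

Start with $x_v$ in frame $P_v$ and all other registers in frame $0$. Perform the following steps for all indices. Sums involving $f_{uv}$ run over the $u$ linked to $v$.
\begin{enumerate}
\item Add $\sum_u\alpha_{vu}f_{uv}-a'_v\cdot\psi$ to $y_v$.
\item Move $f_{uv}$ to $P_u$. Add $x_u$ to $f_{uv}$.
\item Move $x_u$ and $\psi$ to $Q$. Add $\sum_ua_ux_u$ to $\psi$.
\item Move $\psi$ to $0$. Add $a'_v\cdot\psi$ to $y_v$.
\item Move $y_v$ and $f_{uv}$ to $Q-P_v$. Subtract $\sum_u\alpha_{vu}f_{uv}$ from $y_v$.
\item Move $f_{uv}$ and $\psi$ to $Q$. Undo the additions of steps 2 and 3.
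\end{enumerate}
The initial auxiliary values cancel. The value of $y_v$ increases by $\sum_u\alpha_{vu}x_u-\sum_{u\ne v}\alpha_{vu}x_u=x_v$, and all other values are restored. Put $z=[\lambda^{P_v}]$. On contents, the circuit multiplies each auxiliary register by $[\lambda^Q]$, and it acts on $(x_v,y_v)^\top$ by the first of the matrices
\begin{equation}\label{eq:shear}
[\lambda^{Q-P_v}]\begin{pmatrix}1&0\\z^{-1}&1\end{pmatrix},\qquad
[\lambda^{Q-P_v}]\begin{pmatrix}1&-z\\0&1\end{pmatrix}.
\end{equation}
The frames of $f_{uv}$ increase, as $0\le P_u\le Q-P_v\le Q$. So the weight is $|Q-P_v|$ for each data register and $|Q|$ for each auxiliary register, plus an excess of $2\mu|Q|$ due to $\psi$.

To obtain the second matrix in \eqref{eq:shear}, replace $\lambda$ by $\lambda^{-1}$, invert the circuit, and exchange the names $x_v,y_v$. The weight and the action on the auxiliary registers stay the same.

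{\em Three updates.} Let $m_0=\mu^3$. Take a pair of data registers for each triple $(v_1,v_2,v_3)$. For this triple put $P=\Pi_{v_1}\otimes\Pi_{v_2}\otimes\Pi_{v_3}$ and $z=[\lambda^P]$. Let $Q_i$ be obtained from $P$ by replacing the $i$th factor by $I_\mu$. Any two of the idempotents $P$, $Q_1-P$, $Q_2-P$, $Q_3-P$ have product zero. Put $Q'=\sum_i(Q_i-P)$.

In stage $i=1,2,3$, divide the triples into $\nu^2$ groups in which only $v_i$ varies. Apply one update to each group, with $Q=Q_i$ and new auxiliary registers. Use the first form in \eqref{eq:shear} in stages 1 and 3, and the second in stage 2. The shifts belonging to one triple commute, so its pair is multiplied by $[\lambda^{Q'}]$ times
$$\begin{pmatrix}1&0\\z^{-1}&1\end{pmatrix}
\begin{pmatrix}1&-z\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\z^{-1}&1\end{pmatrix}
=\begin{pmatrix}0&-z\\z^{-1}&0\end{pmatrix}.$$
Multiply the second register by $z^2=[\lambda^{2P}]$, a single shift of weight $|P|$. A signed exchange of the two registers now makes the total action $[\lambda^{Q'+P}]I_2$. Finally, shift both data registers by $\lambda^{I-Q'-P}$, and each auxiliary register by $\lambda^{I-Q}$ for its own $Q$.

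Every register has been multiplied by $[\lambda I]$. Each data pair contributes weight $2-|P|$. Each auxiliary register contributes $1$, apart from the excess. As $|P|=\mu^{-3}$ and $|Q_i|=\mu^{-2}$, the total weight on the $k_0$ registers is
$$k_0-\nu^3\mu^{-3}+3\nu^2\cdot2\mu^{-1}=k_0-\nu^2\mu^{-3}(\nu-6\mu^2)<k_0.$$
Insert identity factors to make the depth prime to $r$. The assertions about the shifts hold by construction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:power}]
We use induction on $j$. Let $g=\lambda^{eP}\in\Gamma_m$. Substituting the matrix $g$ for $\lambda$ defines a homomorphism $\Gamma_{m_0}\to\Gamma_{m_0m}$. It sends $\lambda^{e'P'}$ to $\lambda^{ee'(P'\otimes P)}$, and $\lambda I_{m_0}$ to $I_{m_0}\otimes g$. It thus turns the circuit of Lemma~\ref{lem:base} into one of weight $\rho k_0|P|$ that computes $[I_{m_0}\otimes g]I_{k_0}$.

Take $k_0$ parallel copies of the $j$th circuit, with every shift $g$ replaced by $I_{m_0}\otimes g$. Together they compute $[\lambda I_{m_0m}]I_{k_0k}$. Now replace the $k_0$ copies of each shift by the circuit just described. The product is unchanged, the depth is multiplied by $D_0$, and the cost by $\rho$.
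\end{IEEEproof}

\subsection{From a circuit to a graph}\label{sec:graph}

Let $s$ be large. Take the circuit of Lemma~\ref{lem:power} for the least $j$ with $\rho^j\le s^{-5}$, and put
$$T=s^4D,\qquad J=s^4-s^3,\qquad L=2sT.$$
Since $j=O(\log s)$, all of $m,k,D,T,L$ are at most $s^{O(1)}$. Let
$$R=B[\theta]/\big((\theta-1)^L\big).$$
This ring is a free $B$-module with basis $1,\theta,\dots,\theta^{L-1}$, and $\theta$ is a unit in it.

Let $w_{t,i}$ be the weight of the $i$th shift of $\Delta_t$. Let $g_{t,i}\in\GL_m(R)$ be that shift with $\theta^D$ substituted for $\lambda$. Put $\gamma_{t,i}=\theta^{-1}g_{t,i}$ and $\Delta'_t=\diag([\gamma_{t,1}],\dots,[\gamma_{t,k}])$. Scalar matrices are central, so over $A[\GL_m(R)]$ we have
\begin{equation}\label{eq:loop}
C_D\Delta'_D\cdots C_1\Delta'_1=I_k.
\end{equation}

The matrices $\gamma_{t,i}$ may generate an infinite group. Our choice of $R$ makes them unipotent, which lets us pass to a finite set that is almost invariant.

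\begin{lemma}\label{lem:finite}
There are nonempty finite sets $\Omega_0\subseteq\Omega\subseteq\GL_m(R)$ with $\log|\Omega|\le s^{O(1)}$ and $|\Omega_0|\ge(1-4^{-s})|\Omega|$, such that multiplying an element of $\Omega_0$ on the left by at most $D$ of the $\gamma_{t,i}$ gives an element of $\Omega$.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda_\ell$ be the set of products of at most $\ell$ of the $\gamma_{t,i}$. We claim that
\begin{equation}\label{eq:growth}
\log|\Lambda_\ell|\le s^{O(1)}\log(2\ell),\qquad\ell\ge1.
\end{equation}
If $B=\ff_r$, then $|\Lambda_\ell|\le r^{Lm^2}$. If $B=\zz[1/r]$, put $y=r^{-3j}(\theta-1)$. Each $\gamma_{t,i}$ has the form $\theta^{-1}(I-P)+\theta^{eD-1}P$. As a polynomial in $y$, its constant term is $I$, and for $a\ge1$ its coefficient of $y^a$ is
$$r^{3ja}\left(\binom{-1}{a}(I-P)+\binom{eD-1}{a}P\right).$$
By Lemmas~\ref{lem:base} and~\ref{lem:power}, this is an integer matrix with absolute row sums at most $\kappa^a$, for some $\kappa=2^{O(j)}$. In a product of at most $\ell$ factors, the coefficient of $y^a$ is a sum of at most $\ell^a$ integer matrices with that same bound. Hence $|\Lambda_\ell|\le(3\kappa\ell)^{L^2m^2}$, which proves \eqref{eq:growth}.

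Suppose $|\Lambda_{aD}|<(1-4^{-s})|\Lambda_{(a+1)D}|$ for all $0\le a<8^s$. Then $|\Lambda_{8^sD}|\ge\exp(2^s)$, contradicting \eqref{eq:growth} for large $s$. So we can take $\Omega_0=\Lambda_{aD}$ and $\Omega=\Lambda_{(a+1)D}$ for some $a<8^s$.
\end{IEEEproof}

Let $W=\zz_D\times\{1,\dots,k\}\times\Omega$. We call the first coordinate the {\em layer}. Write
$$(t,i,\sigma)\to(t+1,i',\gamma_{t,i}\sigma)$$
whenever both triples lie in $W$, for any $i'$.

Define a graph $G'$ on $W^T$ as follows. Join $\bfu$ and $\bfv$ if, possibly after exchanging them, there is a set $S\subseteq\{1,\dots,T\}$ with $|S|\ge JD$ such that
\begin{equation}\label{eq:edge}
u_\tau\to v_\tau\ \ (\tau\in S),\qquad u_\tau=v_\tau\ \ (\tau\notin S).
\end{equation}
An arrow changes the layer, so $G'$ has no loops.

The {\em weight} of a vertex $\bfv=((t_\tau,i_\tau,\sigma_\tau))_{\tau\le T}$ is $\sum_\tau w_{t_\tau,i_\tau}$. Its average over $W^T$ is $T\rho^j/D\le1/s$. Let $G$ be the subgraph of $G'$ induced by the vertices of weight at most $2/s$. By Markov's inequality, its number $n$ of vertices satisfies
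$$|W|^T/2\le n\le|W|^T\le2^{s^{O(1)}}.$$
The next two lemmas complete the proof of Theorem~\ref{thm:pair}.

\begin{lemma}\label{lem:low}
The graph $G$ has an $(M',1)$-scheme over $A$ with $M'\le2^{-s}n$.
\end{lemma}
\begin{IEEEproof}
Let $\ff$ be an algebraic closure of the fraction field of $A$, and identify $W$ with the standard basis of $\ff^W$. Define a matrix $U$ over $A$ by
$$U(t,i,\sigma)=\sum_{i'}C_t(i',i)\,(t+1,i',\gamma_{t,i}\sigma),$$
where the right side is zero if $\gamma_{t,i}\sigma\notin\Omega$. Let $\omega=(1,i,\sigma)$ with $\sigma\in\Omega_0$. No term leaves $\Omega$ during the first $D$ applications of $U$ to $\omega$. Therefore \eqref{eq:loop} gives $U^D\omega=\omega$.

Since $r\nmid D$, the field $\ff$ contains $D$ distinct $D$th roots of unity. For each such root $\zeta$, the vector $\sum_{t=0}^{D-1}\zeta^{-t}U^t\omega$ is an eigenvector of $U$ with eigenvalue $\zeta$. Its component in layer $1$ is $\omega$. We thus have $Dk|\Omega_0|\ge(1-4^{-s})|W|$ independent eigenvectors, with every root occurring equally often as an eigenvalue.

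Let $c_a\in\zz$ be the constant term of the remainder of $Z^a$ on division by $(Z^D-1)^J$. Then $c_0=1$, and $c_a=0$ for $0<a<JD$. For $S\subseteq\{1,\dots,T\}$, let $U_S$ be the Kronecker product with $U$ in the positions of $S$ and the identity elsewhere. Put
$$H=\sum_S(-1)^{|S|}c_{|S|}U_S.$$
This matrix over $A$ has unit diagonal, and its other nonzero entries lie on edges of $G'$.

Consider a tensor product of $T$ of our eigenvectors, with eigenvalues $\zeta_1,\dots,\zeta_T$. The matrix $H$ multiplies it by the constant term of the remainder of $\prod_\tau(1-\zeta_\tau Z)$ on division by $(Z^D-1)^J$. This remainder is zero if every $D$th root of unity occurs at least $J$ times among the $\zeta_\tau$.

For a uniformly chosen product, the number of occurrences of a given root is binomial with mean $s^4$. By the Chernoff bound, it is below $J=(1-1/s)s^4$ with probability at most $\exp(-s^2/2)$. The products are linearly independent, and there are at least $(1-T4^{-s})|W|^T$ of them. Hence, for large $s$,
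$$\frac{\rank H}{|W|^T}\le T4^{-s}+D\exp(-s^2/2)\le2^{-s-1}.$$
The principal submatrix of $H$ on the vertices of $G$ therefore has rank $M'\le2^{-s}n$. Over the principal ideal domain $A$, it is the product of an $n\times M'$ matrix and an $M'\times n$ matrix. The rows of the first and the columns of the second form the scheme.
\end{IEEEproof}

\begin{lemma}\label{lem:half}
The graph $\bar G$ has an $(M,d)$-scheme over $B$ with $d/M\ge1/2-5/s$.
\end{lemma}
\begin{IEEEproof}
Consider the set of exponents
$$\Theta=\{T+2Tb+b':\ 0\le b<s-1,\ 0\le b'<JD\}.$$
If $JD\le a\le T$, then $\Theta+a$ and $\Theta-a$ lie in $\{0,\dots,L-1\}$ and are disjoint from $\Theta$. Also $|\Theta|/L=(1-1/s)^2/2\ge1/2-1/s$.

View $R^{m^T}$ as $B^M$, with $M=Lm^T$, using the powers of $\theta$ as a basis of $R$. Let $d_0=|\Theta|m^T$. Let $\iota:B^{d_0}\to B^M$ and $\pi:B^M\to B^{d_0}$ be the inclusion of, and the projection onto, the coordinates whose exponent lies in $\Theta$. Then
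\begin{equation}\label{eq:flip}
\pi\iota=I,\qquad\pi\theta^{\pm a}\iota=0\quad(JD\le a\le T).
\end{equation}

For a vertex $\bfv=((t_\tau,i_\tau,\sigma_\tau))_{\tau\le T}$ of $G$, put $\sigma_\bfv=\sigma_1\otimes\cdots\otimes\sigma_T$. Let $g_{\bfv,\tau}$ be the Kronecker product with $g_{t_\tau,i_\tau}$ in position $\tau$ and $I_m$ elsewhere. These products are taken over $R$. They act invertibly on $B^M$ and commute with $\theta$. The rank of $g_{\bfv,\tau}-I$ over $B$ is at most $w_{t_\tau,i_\tau}M$, so these ranks sum to at most the integer $\delta=2M/s$.

Define a module of columns and a module of rows, both of length $d_0$ over $B$, by
\begin{align*}
\mathcal X_\bfv&=\{\xi:\ (g_{\bfv,\tau}-I)\sigma_\bfv\iota\xi=0\text{ for all }\tau\},\\
\mathcal Y_\bfv&=\{\eta:\ \eta\pi\sigma_\bfv^{-1}(g_{\bfv,\tau}-I)=0\text{ for all }\tau\}.
\end{align*}
Each is the kernel of a map whose image is free of rank at most $\delta$. So each is a direct summand of corank at most $\delta$.

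A basis of $\mathcal Y_\bfv$ defines a surjection $B^{d_0}\to B^{d_1}$ with $d_1\ge d_0-\delta$. The cokernel of its restriction to $\mathcal X_\bfv$ is generated by $\delta$ elements. Hence the Smith normal form of this restriction has at least $d=d_0-2\delta$ unit entries. We obtain a $d_0\times d$ matrix $\Xi_\bfv$ with columns in $\mathcal X_\bfv$, and a $d\times d_0$ matrix $\Psi_\bfv$ with rows in $\mathcal Y_\bfv$, such that $\Psi_\bfv\Xi_\bfv=I_d$. Set
$$X_\bfv=\sigma_\bfv\iota\,\Xi_\bfv,\qquad Y_\bfv=\Psi_\bfv\pi\sigma_\bfv^{-1}.$$
Then $Y_\bfv X_\bfv=I_d$. Moreover, $g_{\bfv,\tau}X_\bfv=X_\bfv$ and $Y_\bfv g_{\bfv,\tau}=Y_\bfv$ for all $\tau$.

Now suppose $\bfu,\bfv$ are adjacent in $G$, named so that \eqref{eq:edge} holds. Put $a=|S|$ and $g=\prod_{\tau\in S}g_{\bfu,\tau}$. Then $\sigma_\bfv=\theta^{-a}g\sigma_\bfu$, while $g^{-1}X_\bfu=X_\bfu$ and $Y_\bfu g=Y_\bfu$. By \eqref{eq:flip},
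\begin{align*}
Y_\bfv X_\bfu&=\Psi_\bfv\pi\theta^a\sigma_\bfu^{-1}g^{-1}X_\bfu=\Psi_\bfv\pi\theta^a\iota\,\Xi_\bfu=0,\\
Y_\bfu X_\bfv&=Y_\bfu g\sigma_\bfu\theta^{-a}\iota\,\Xi_\bfv=\Psi_\bfu\pi\theta^{-a}\iota\,\Xi_\bfv=0.
\end{align*}
This is a scheme for $\bar G$, and $d/M\ge1/2-1/s-4/s$.
\end{IEEEproof}

\begin{remark}
Take $A=\ff_r$ in Theorem~\ref{thm:pair}. Scalar linear RDSS codes over $\ff_r$ then have rate $1-o(1)$. By Lemma~\ref{lem:product}, vector linear codes over finite fields of every other characteristic have rate at most $1/2+o(1)$. Thus, for any prescribed prime, the choice of that characteristic can account for the whole factor of two.
\end{remark}

\section{Extension to index codes of rate close to two}\label{sec:index}

The complement of a cycle of length $2a+1$ has broadcast rate $2+1/a$ \cite{bkl}, and a shortest odd cycle in a graph is induced. So if $\beta(G)\le2$, then $\bar G$ is bipartite. In that case $G$ is covered by one or two cliques, and sending the sum over each clique is optimal. Exchanging the two rings in our construction shows that just above this rate, linear codes have no bounded guarantee.

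\begin{theorem}\label{thm:index}
There is a constant $c>0$ such that, for infinitely many $n$, some graph $G$ on $n$ vertices has
$$\beta(G)\le2+(\log n)^{-c},$$
while every additive index code for $G$, over any finite abelian group, has length at least $2^{(\log n)^c}$.
\end{theorem}
\begin{IEEEproof}
For $r=2,3$, let $G_r(V_r,E_r)$ be given by Theorem~\ref{thm:pair} with $A=\zz[1/r]$, $B=\ff_r$ and the same $s$. Let $G(V,E)$ be the complement of the disjoint union of $G_2$ and $G_3$.

Each $\bar G_r$ has a vector linear index code over $\ff_r$ of length at most $\ell=(1/2-5/s)^{-1}$. Writing $q$-ary symbols in base $r$ and coding block by block, we get an index code for $\bar G_r$ with at most $Kq^\ell$ codewords, where $K$ does not depend on $q$. Number the codewords of each code by distinct residues modulo $\lceil Kq^\ell\rceil$, and broadcast the sum of the two residues. A receiver in one part knows all symbols of the other part. It can therefore subtract the residue of that part and decode. Letting $q\to\infty$ gives $\beta(G)\le\ell=2+O(1/s)$.

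Now let $f:\Sigma^V\to\cM$ be an additive index code. Its kernel $\cC$ is an additive RDSS code, and $|\cM|\ge|\Sigma^V/\cC|$. We claim that
$$|\Sigma^V/\cC|\ge|\Sigma|^{2^s}.$$
Both sides are multiplicative when $\Sigma$ is split into its $2$-part and its odd part. So we may assume that $|\Sigma|$ is prime to some $r\in\{2,3\}$. The codewords supported on $V_r$ form an additive RDSS code $\cC_r$ for $\bar G_r$, and $\Sigma^{V_r}/\cC_r$ embeds in $\Sigma^V/\cC$. The graph $G_r$ has an $(M',1)$-scheme over $\zz[1/r]$ with $|V_r|/M'\ge2^s$. Lemma~\ref{lem:product}, applied to $\bar G_r$, proves the claim.

Thus $f$ has length at least $2^s$. Since $s\le\log n\le s^C+1$, any positive $c<1/C$ works for large $s$.
\end{IEEEproof}

\begin{remark}
The lower bound in Theorem~\ref{thm:index} has the right form, apart from the value of $c$. Suppose $\beta(G)\le2+\epsilon$, and let $a=\lceil1/\epsilon\rceil$. By the formula for odd cycles above, the balls of radius less than $a$ in $\bar G$ are bipartite. Around any vertex, one of these balls grows by a factor of at most $n^\epsilon$ when its radius increases by one. Keep its larger color class, delete the enlarged ball, and repeat. This finds, in every induced subgraph of $\bar G$, an independent set of density at least $n^{-\epsilon}/2$. Hence $G$ is covered by $O(n^\epsilon\log n)$ cliques and has a linear index code of that length. For $\epsilon=(\log n)^{-c}$ with $c<1$, the length is $2^{O((\log n)^{1-c})}$.
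\end{remark}

\begin{remark}
The constants $c$ that we obtain are very small, and the graphs are very large. In Theorem~\ref{thm:main} the nonlinear code may be binary, whereas the code in Theorem~\ref{thm:index} uses an alphabet that grows with the graph. We do not know whether some family of bounded broadcast rate requires vector linear index codes of length $n^{\Omega(1)}$ over every finite field.
\end{remark}

\end{document}
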